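# The Number of Rounds Needed to Find a Walrasian Equilibrium with Multiple Differentiated Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds of interaction are needed to find a Walrasian equilibrium in a multi-unit market with $n$ types of items and strong gross substitutes valuations whose marginal values are integers at most $P$. The ascending auction takes at most $P$ rounds, and a cutting-plane method takes $O(n\log(nP))$ rounds. We show that the better of the two is optimal, up to logarithmic factors, among all randomized protocols with polynomial communication. Suppose that two bidders send at most $B\ge n+\log P$ bits and complete demand sets in total, and that $n\ge C\log B$ for a constant $C$. Then $\min\{P,\Omega(n\log(BP)/\log^2B)\}$ rounds are necessary. If $n\ge CP\log B$, not even one of the $P$ rounds of the ascending auction can be saved. The supplies in the hard markets are exponentially large, but have polynomial bit length. For single-unit markets with two matroid rank valuations, we show that a $(1-\varepsilon)$-efficient allocation, $\varepsilon\ge 1/n$, needs $\Omega(\log(1/\varepsilon))$ rounds even with $2^{n^{1/4}}$ bits.

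## 1 Introduction

The duration of an iterative auction is governed by the number of times the auctioneer must go back to the bidders. Murota, Shioura, and Yang [16] determined this number exactly for the ascending auction. They also observed that no auction which raises prices by at most one unit per round is faster. This leaves open whether the rounds are forced by the market or only by the auction format. For a single item, bisection is exponentially faster than the ascending auction [11]. With many items, one could also post many price vectors at once, or let bidders use a richer language. This paper proves lower bounds that apply to all such designs.

**Market Model** There are $n$ types of items and $m$ bidders, and $u(i)\ge1$ units of item $i$ are for sale. We put $U=\|u\|_\infty$. Bidder $j$ has a valuation $f_j:[\mathbf 0,u]_{\mathbb Z}\to\mathbb Z$ with $f_j(\mathbf 0)=0$. For $p\in\mathbb R^n$, the *indirect utility* $V_j(p)$ is the maximum of $f_j(x)-p^\top x$, and the *demand set* $D_j(p)$ is the set of maximizers.

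An *allocation* is a list of bundles $x_1,\dots,x_m$ with sum $u$. It is *efficient* if its welfare $\sum_jf_j(x_j)$ attains the maximum value OPT. A vector $p^*$ is an *equilibrium price vector* if some allocation has $x_j\in D_j(p^*)$ for all $j$. For such $p^*$ and any allocation,

$$\mathrm{OPT}-\sum_jf_j(x_j)=\sum_j\bigl(V_j(p^*)-f_j(x_j)+p^{*\top}x_j\bigr),\tag{1}$$

and each summand on the right is nonnegative. Thus every efficient allocation consists of bundles demanded at $p^*$.

**Strong Gross Substitutes** We assume the multi-unit form [14] of the gross substitutes condition of Kelso and Crawford [13]. Equivalently, the valuations are M$^\natural$-concave [16]. Equilibrium price vectors then exist, and they are exactly the minimizers of the Lyapunov function $L(p)=\sum_jV_j(p)+u^\top p$ [3]. Let $\mathcal M(n,P)$ be the class of such markets in which all marginal values $f_j(x+\chi_i)-f_j(x)$ lie in $\{0,1,\dots,P\}$. Here $\chi$ denotes a characteristic vector. Every market in this class has an integral equilibrium price vector in $[0,P]^n$ [16, Proposition 3.1].

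**Iterative Auctions and Protocols** A *protocol* proceeds in rounds. The supply is public, and the participants have shared randomness and unlimited computing power. In each round the bidders simultaneously broadcast self-delimiting bit strings, which may depend on their own valuations and on all earlier rounds. The auctioneer may also request *reports* in the same round. A report is the entire set $D_j(p)$ for a bidder $j$ and a vector $p\in\mathbb R^n$, both chosen on the basis of earlier rounds.

The *cost* of a protocol is the worst-case total number of bits and reports. A report counts as one unit, however long its description. At the end the auctioneer computes an output from what was broadcast. A protocol *solves* a class of markets if, on every market in the class, it outputs an equilibrium price vector or an efficient allocation with probability at least $2/3$. Bidders are assumed to follow the protocol, which only strengthens lower bounds. Logarithms have base 2.

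Two upper bounds are known.

**Theorem 1.1** ([16], [12]). *In $\mathcal M(n,P)$, an equilibrium price vector can be found deterministically*

(i) *in $P$ rounds, with one report per bidder and round;*

(ii) *in $O(n\log(2nP))$ rounds, with each bidder naming one bundle per round.*

For (i), start the ascending auction [10, 3] at $\mathbf 0$. Each step replaces $p$ by a vector $p+\chi_X$ that minimizes $L$, and the demand sets at $p$ suffice to find $X$. By [16, Theorem 1.2], an equilibrium is reached after at most $P$ steps. For (ii), Jiang [12] minimizes any convex function with an integral minimizer in a box of radius $P$ by $O(n\log(2nP))$ separation queries. Demanded bundles $x_j$ answer such a query, since $u-\sum_jx_j$ is a subgradient of $L$.

**Earlier Work** The analysis of [16] was extended to other auction formats in [17], and the price update was made faster in [9]. Polynomial communication was shown to suffice in [18], and a cutting-plane method with aggregate demand queries was given in [20].

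Dobzinski, Nisan, and Oren [8, Proposition B.1], using the matroids of Balcan and Harvey [4], showed that *one* round of polynomial messages does not suffice for two gross substitutes bidders. We know of no lower bound for two or more rounds in that setting. The multi-round bounds of [1, 5] concern many unit-demand bidders with short messages, and those of [2] concern the larger class of XOS valuations.

For submodular function minimization with parallel *value queries*, lower bounds of $\tilde\Omega(n^{1/3})$ rounds [6] and, with exponentially large values, $\Omega(n/\log n)$ rounds [7] are known. The hard functions there have short descriptions, so a bidder could send one in a single message.

**Our Contribution** Below, $C$ and $c$ are positive absolute constants, and $n,P,B$ are positive integers with $B\ge\max\{2,n+\log P\}$. Our first result is that the ascending auction is exactly optimal when there are sufficiently many items.

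**Theorem 1.2.** *Let $n\ge CP\log B$. Every protocol of cost at most $B$ that solves the two-bidder markets in $\mathcal M(n,P)$ with $U\le C\,2^{10P}\log^2B$ has at least $P$ rounds.*

For fixed $P$, therefore, $P$ rounds are possible at cost $2P$, whereas $P-1$ rounds require cost $2^{\Omega(n)}$.

Our second result covers every price range.

**Theorem 1.3.** *Let $n\ge C\log B$. Consider a protocol of cost at most $B$ that solves the two-bidder markets in $\mathcal M(n,P)$ with $\log U\le Cn\log(2P)$. Its number of rounds is at least*

$$\min\Bigl\{P,\ c\,\frac{n\log(BP)}{\log^2B}\Bigr\}.$$

*If it uses no reports, its number of rounds is at least $c\,n\log(BP)/\log^2B$.*

On these markets, the method of Theorem 1.1 (ii) has cost polynomial in $n+\log P$. So does the ascending auction whenever it is the faster of the two. This gives the following.

**Corollary 1.4.** *Let $B$ be a sufficiently large fixed polynomial in $n+\log P$, and let $n\ge C\log B$. For the markets of Theorem 1.3, the least number of rounds in which a protocol of cost $B$ finds an equilibrium price vector is $\min\{P,n\log(2nP)\}$ with reports and $n\log(2nP)$ without reports, up to a factor $O(\log^2B)$.*

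In this sense the $n$ prices cannot be bisected simultaneously. Theorem 1.3 also bears on the price update. For $P=1$ a single step of the ascending auction finds an equilibrium. Hence carrying out that one step with polynomially many bits takes $\Omega(n/\log n)$ rounds.

The supplies in these results grow at least exponentially with the number of rounds. Our third result concerns markets with one unit of each item.

**Theorem 1.5.** *Let $n$ be sufficiently large and $1/n\le\varepsilon<1$. Consider single-unit markets with $n$ items and two bidders whose valuations are matroid rank functions. Suppose that a protocol uses no reports and at most $2^{n^{1/4}}$ bits, and outputs an allocation of welfare at least $(1-\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. Then it has at least $\lfloor\frac1{100}\log(1/\varepsilon)\rfloor$ rounds. In particular, exact efficiency needs $\Omega(\log n)$ rounds.*

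We do not claim that this last bound is tight. Whether single-unit markets need polynomially many rounds is not settled here.

**Our Technique** We encode pointer chasing in a market. Items are grouped into blocks, and a pointer is stored as a pattern of prices on a block. A bidder's private table determines how the pattern on one block forces the pattern on the next. We construct the indirect utility functions, which are L$^\natural$-convex and can be added freely, and recover the valuations by conjugacy. The use of layers with geometrically decreasing weights follows [7].

Two further ideas are needed. In Section 3, a table entry affects demand only when the corresponding price pattern has height at least one. A report then reveals little, and each pointer uses up exactly one unit of price. In Section 4, the chain passes through the same blocks many times, at successively finer price scales. The gradients are arranged to cancel exactly, so that heavy coarse steps do not obstruct light fine steps. This produces the factor $\log P$.

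## 2 Reduction from Pointer Chasing

A function $\psi:\mathbb Z^n\to\mathbb Z$ is *L$^\natural$-convex* if

$$\psi(p)+\psi(q)\ge\psi((p+\lambda\mathbf 1)\wedge q)+\psi(p\vee(q-\lambda\mathbf 1))\qquad(p,q\in\mathbb Z^n,\ \lambda\in\mathbb Z_+).$$

In particular, a submodular function that is invariant under adding $\mathbf 1$ is L$^\natural$-convex. The hyperplanes $p(i)\in\mathbb Z$ and $p(i)-p(i')\in\mathbb Z$ divide $\mathbb R^n$ into simplices. Extending an L$^\natural$-convex function affinely over each simplex gives a convex function [15, Chapter 7]. We call such extensions *admissible*.

Sums of admissible functions are admissible. So are $\max_{i\in I}(a_i-p(i))$ with integers $a_i$, and convex piecewise-linear functions of one coordinate that have integral breakpoints and are integer-valued on $\mathbb Z$. We say that $\psi$ has *slope at most* $\Lambda$ if $|\psi(p+\chi_i)-\psi(p)|\le\Lambda$ for all integral $p$ and all $i$. The next proposition is proved in Section A.1.

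**Proposition 2.1.** *Let $\Psi_1,\Psi_2$ be admissible with slope at most a positive integer $\Lambda$. Put $u=2\Lambda\mathbf 1$ and $f_j(x)=F_j(x)-F_j(\mathbf 0)$, where*

$$F_j(x)=\min\{\Psi_j(p)+(x-\Lambda\mathbf 1)^\top p\mid p\in[0,P]^n\}.\tag{2}$$

*This market belongs to $\mathcal M(n,P)$, and the following hold.*

(i) *$V_j(p)=\Psi_j(p)-\Lambda\mathbf 1^\top p-F_j(\mathbf 0)$ for $p\in[0,P]^n$.*

(ii) *The equilibrium price vectors are the minimizers of $\Psi_1+\Psi_2$ on $[0,P]^n$.*

(iii) *For each $p\in\mathbb R^n$, the set $D_j(p)$ is determined by the directional derivatives of $\Psi_j$ at the point of $[0,P]^n$ nearest to $p$.*

If a construction uses fewer than $n$ items, we add single-unit items that are worthless to both bidders. They play no role below.

Write $[M]=\{1,\dots,M\}$. In *$K$-step pointer chasing*, a pointer $s_1\in[M]$ and tables $G_2,\dots,G_K:[M]\to[M]$ are chosen independently and uniformly, and $s_t=G_t(s_{t-1})$. Bidder 1 receives $s_1$ and the tables of odd index. Bidder 2 receives those of even index. The following bound is standard in substance [19, 21]. Section A.2 gives a proof for simultaneous rounds.

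**Proposition 2.2.** *If $M\ge16K^2(b+K\log M)$, where $M\ge2$, then a protocol with fewer than $K$ rounds and at most $b$ bits outputs $s_K$ with probability less than $2/3$.*

A *$K$-step encoding* assigns a two-bidder market to each instance of pointer chasing, subject to three conditions:

- The supply is fixed.
- The valuation $f_j$ depends only on the input of bidder $j$.
- Fixed rules recover $s_K$ from any equilibrium price vector and from any efficient allocation.

The encoding has *report length* $\ell$ if, for each $j$ and $p$, the set $D_j(p)$ takes at most $2^\ell$ values as the input varies. A report can then be replaced by $\ell$ bits, so Proposition 2.2 implies the following.

**Lemma 2.3.** *A protocol of cost $B$ that solves the markets of a $K$-step encoding has at least $K$ rounds, provided that*

$$M\ge16K^2\bigl(B(\ell+1)+K\log M\bigr).\tag{3}$$

*For protocols without reports one may take $\ell=0$.*

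Our blocks have $r$ items, where $r$ is a multiple of 16, and we put $M=2^{r/16}$. We fix sets $S(1),\dots,S(M)\subseteq[r]$ with

$$|S(s)|=r/2,\qquad|S(s)\triangle S(s')|>r/4\quad(s\ne s').\tag{4}$$

To obtain them, choose binary words of length $r/2$ greedily at pairwise distance more than $r/8$. A Hamming ball of that radius has at most $2^{0.82\,r/2}$ elements, so we get at least $M$ words. Then append to each word its complement.

Except in the proof of Theorem 1.5, we take $r=16\lceil a\log B\rceil$, so that $M\ge B^a$. Our encodings will have $r\le n\le B$, $K\le B^2$, and $\ell=O(B^5)$, with a constant independent of $a$. The right-hand side of (3) is then $O(B^{10})$. We fix the absolute constant $a$ so that (3) holds.

## 3 Optimality of the Ascending Auction

We begin with the function that links two blocks. Fix $\delta\in\{0,1\}$ and a table $G:[M]\to[M]$. Let $y,z\in\mathbb Z^r$ be the prices on the input block and the output block. For $\theta\in\mathbb Z$ put $Y_\theta=\{i\mid y(i)\ge\theta\}$ and $Z_\theta=\{v\mid z(v)\ge\theta\}$. For $s\in[M]$ define

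$$d_s(\theta)=|S(s)\setminus Y_{\theta+\delta}|+|Y_\theta\setminus S(s)|,\qquad
\sigma_s(\theta)=|Z_\theta\cap S(G(s))|-|Z_\theta\setminus S(G(s))|.$$

With $h(d)=(\max\{0,r/8-d\})^2$, let

$$g(y,z)=\sum_{\theta\in\mathbb Z}\sum_{s\in[M]}h(d_s(\theta))\,\sigma_s(\theta),$$

$$\begin{aligned}q(y,z)={}&r\sum_{i\ne i'}\bigl(|y(i)-y(i')|+|y(i)-y(i')-\delta|\bigr)\\&+r\sum_{i,v}\bigl(|y(i)-z(v)|+|y(i)-z(v)-\delta|\bigr).\end{aligned}$$

The first sum in $q$ is over ordered pairs. The sum defining $g$ is finite, because $\sigma_s(\theta)=0$ when $Z_\theta$ is empty or equals $[r]$.

Let $\psi_G$ be $q-g$, extended affinely over the simplices. The term $-g$ rewards the output pattern $S(G(s))$ when the input pattern is close to $S(s)$. The term $q$ does not depend on $G$ and restores submodularity. See Section A.3 for the proof of the next lemma.

**Lemma 3.1.** (i) *The function $\psi_G$ is admissible and has slope at most $7r^2$.*

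(ii) *Let $A>\delta$ be an integer, $y^*=A\chi_{S(s)}$, and $z^*=(A-\delta)\chi_{S(G(s))}$. Then*

$$\psi_G(y^*,z)\ge\psi_G(y^*,z^*)+\tfrac{r^2}{64}\|z-z^*\|_1\qquad(z\in\mathbb Z^r).$$

(iii) *Let $\delta=1$. For every $(y,z)\in\mathbb R^{2r}$ there is a set of at most $r$ pointers, independent of $G$, such that $\psi_G$ near $(y,z)$ depends only on the values of $G$ at these pointers.*

Now take $k$ blocks with price vectors $p_1,\dots,p_k$, and an instance of $k$-step pointer chasing. Define

$$p_t^*=(1+\delta(k-t))\,\chi_{S(s_t)}\qquad(1\le t\le k),$$

$$\psi_1=\tfrac{r^2}{64}\|p_1-p_1^*\|_1,\qquad\psi_t=\psi_{G_t}(p_{t-1},p_t)\ \ (2\le t\le k),\qquad\psi_{k+1}=r\sum_{i<i'}|p_k(i)-p_k(i')|.$$

Let $\Psi_1$ be the sum of $2^{10(k+1-t)}\psi_t$ over odd $t$, and $\Psi_2$ the same sum over even $t$. Each block occurs in only one summand of each $\Psi_j$. Hence Proposition 2.1 applies with $\Lambda=7r^22^{10k}$. The resulting markets are analyzed in Section A.4.

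**Proposition 3.2.** *Let $kr\le n$, and let $k\le P$ if $\delta=1$. These markets form a $k$-step encoding in $\mathcal M(n,P)$ with $U=14r^22^{10k}$. If $\delta=1$, the encoding has report length $n^2$. Moreover, a fixed rule recovers $s_k$ from every allocation of welfare greater than $\mathrm{OPT}-r^3/256$.*

*Proof of Theorem 1.2.* For large $C$ we have $Pr\le n$ and $14r^2\le C\log^2B$. Apply Lemma 2.3 to Proposition 3.2 with $\delta=1$ and $k=P$. □

*Proof of Theorem 1.5.* Put $k=\lfloor\frac1{100}\log(1/\varepsilon)\rfloor$, which we may assume is positive. Use Proposition 3.2 with $P=1$, $\delta=0$, and $r=16\lfloor n^{0.27}\rfloor$. Since $2^{10k}\le n^{0.1}$, the blocks contain $n_0=14kr^32^{10k}\le n$ units in total when $n$ is large.

Regard each unit as a separate item, and add $n-n_0$ worthless items. This preserves M$^\natural$-concavity [16, Proposition A.2]. The valuations are therefore submodular with marginal values in $\{0,1\}$, that is, they are matroid rank functions.

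We have $\varepsilon\,\mathrm{OPT}\le2^{-100k}n_0<r^3/256$. So an allocation of welfare at least $(1-\varepsilon)\mathrm{OPT}$ reveals $s_k$. For large $n$, Proposition 2.2 applies with $M=2^{\lfloor n^{0.27}\rfloor}$ and $b=2^{n^{1/4}}$. □

## 4 Lower Bound for a Large Price Range

We now arrange $k\ge2$ blocks in a cycle, with $k$ even, and let the chain go around it $\kappa$ times. Thus $K=k\kappa$. Step $t=(l-1)k+b$, where $1\le l\le\kappa$ and $1\le b\le k$, *belongs to* block $b$. Block $0$ means block $k$. Put $R=Mr$ and $Q=32kR$, and for this step $t$ define

$$e_t=Q^{\kappa-l},\qquad A_t=4R(k+1-b)\,e_t.$$

A pointer $s$ at step $t$ is written on its block as the vector

$$c_t(s)=A_t\,\chi_{S(s)}+s\,e_t\,(1,2,\dots,r).$$

The first term is the price pattern, and the second breaks ties. The entries of $c_t(s)$ are positive and at most $A_t+Re_t\le5kRe_t$. Two facts follow from the choice of $Q$:

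$$\text{the later steps of the same block add between }0\text{ and }e_t/4\text{ to each entry},\tag{5}$$

$$A_t\ge4Re_t,\qquad A_t-A_{t+1}\ge(4R-1)e_t\quad(t<K).\tag{6}$$

For $0\le t\le K$, a *$t$-word* $w$ assigns a letter $w_\tau\in[M]$ to each positive step $\tau\in\{t,t-k,t-2k,\dots\}$. It belongs to the block of these steps. The $0$-word is empty and belongs to block $k$. A word is *complete* if it has $\kappa$ letters.

For a $(t-1)$-word $w$ with $t\le K$, let $w^+$ be the $t$-word with $w^+_{\tau+1}=G_{\tau+1}(w_\tau)$, and with $w_1^+=s_1$ if $t$ belongs to block 1. For a $K$-word, define $w^+$ by first deleting the last letter. Thus $w\mapsto w^+$ sends complete words of block $b-1$ to complete words of block $b$. Since $k$ is even, this map is known to bidder 1 for odd $b$ and to bidder 2 for even $b$.

Put $\Gamma=16rM^2$, $W_t=\Gamma^{K+1-t}$, and $\rho(s)=M\chi_{S(s)}+s\mathbf 1$. With each word we associate two vectors that do not depend on the tables:

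$$c(w)=\sum_\tau c_\tau(w_\tau),\qquad\beta(w)=\sum_\tau W_\tau\,\rho(w_\tau).$$

The first is a price vector for the block. The second will be the gradient that the two adjacent links exert there, with opposite signs. The links are constructed in Section A.5.

**Lemma 4.1.** *For each block $b$ there is an admissible function $\psi_b(y,z)$ of the prices on blocks $b-1$ and $b$. It has slope at most $\Gamma^{K+1}$, depends only on the map $w\mapsto w^+$ into block $b$, and has the following properties.*

(i) *For every complete word $\omega$ of block $b-1$, the subdifferential of $\psi_b$ at $(c(\omega),c(\omega^+))$ contains*

$$\bigl(\beta(\omega)+[-1,1]^r\bigr)\times\{-\beta(\omega^+)\},$$

*and every subgradient there has second component $-\beta(\omega^+)$.*

(ii) *At every point, the directional derivative function of $\psi_b$ can be described by $O(r^3K\log\Gamma)$ bits.*

*Moreover, $\beta$ is injective on the complete words of each block.*

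**Proposition 4.2.** *If $kr\le n$ and $Q^\kappa\le P$, there is a $k\kappa$-step encoding in $\mathcal M(n,P)$ with $\log U=O(n\kappa)$ and report length $O(n^4\kappa)$.*

*Proof.* Let $\Psi_1$ and $\Psi_2$ be the sums of $\psi_b(p_{b-1},p_b)$ over odd and even $b$, respectively. Each block occurs in one summand of each, so Proposition 2.1 applies with $\Lambda=\Gamma^{K+1}$. Since $\log\Gamma=O(r)$, we have $\log U=O(Kr)=O(n\kappa)$. Lemma 4.1 (ii) and Proposition 2.1 (iii) give report length $O(kr^3\cdot Kr)=O(n^4\kappa)$.

Let $\omega^b$ be the complete word formed by the true pointers $s_t$ of block $b$, and put $p_b^*=c(\omega^b)$. Then $(\omega^{b-1})^+=\omega^b$ for every $b$. We add the subgradients given by Lemma 4.1 (i). On block $b$, the term $-\beta(\omega^b)$ from $\psi_b$ cancels the term $\beta(\omega^b)$ from the next link. Hence the subdifferential of $\Psi_1+\Psi_2$ at $p^*$ contains $[-1,1]^{kr}$, and $p^*$ is the unique minimizer.

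By (5), the entries of $p^*$ are positive and at most $(5kR+1)Q^{\kappa-1}<P$. So $p^*$ is the unique equilibrium price vector, and it lies in the interior of the box. Two different letters at step $t$ give vectors $c_t$ that differ by at least $e_t$ in each entry. By (5), $p_k^*$ therefore determines $\omega^k$, and hence $s_K$.

Finally, let $(x_1,x_2)$ be efficient. Then $-x_2$ is a subgradient of $V_2$ at $p^*$. By Proposition 2.1 (i) and Lemma 4.1 (i), the restriction of $x_2$ to block $k$ is $\Lambda\mathbf 1+\beta(\omega^k)$. This also determines $s_K$. □

*Proof of Theorem 1.3.* For large $C$ we have $n\ge2r$. Put $k=2\lfloor n/(2r)\rfloor$. Then $k=\Omega(n/\log B)$ and $B\le Q\le B^{O(1)}$.

Suppose that $P\ge Q$. Apply Lemma 2.3 to Proposition 4.2 with $\kappa=\lfloor\log P/\log Q\rfloor\le B$. With or without reports, the number of rounds is at least $k\kappa=\Omega(n\log(BP)/\log^2B)$.

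Suppose that $P<Q$. Then $n\log(BP)/\log^2B=O(k)$. Proposition 3.2 with $\delta=1$ and $\min\{P,k\}$ blocks gives the bound with reports. With $\delta=0$ and $k$ blocks it gives the bound without reports. In both cases $\log U=O(n)$. □

The proof also applies to query algorithms, because a value $\Psi_j(p)-\Psi_j(\mathbf 0)$ at an integral point of the box has polynomially many bits. Let $B$ be a sufficiently large polynomial in $n+\log P$, with $n\ge C\log B$. Then minimizing an L$^\natural$-convex function on $\{0,\dots,P\}^n$ with polynomially many evaluations needs $\Omega(n\log(BP)/\log^2B)$ parallel rounds. For $P=1$ this is the order of the bound in [7].

## A Appendix

### A.1 Proof of Proposition 2.1

The box $[0,P]^n$ is a union of simplices, so the minimum in (2) is attained at an integral point. We use the conjugacy theorem [15, Theorem 8.12]: the discrete Legendre transform of an integer-valued L$^\natural$-convex function is integer-valued and M$^\natural$-convex. Applied to the restriction of $\Psi_j$ to the box, it shows that $F_j$ is M$^\natural$-concave on $\mathbb Z^n$. Restriction to $[\mathbf 0,u]_{\mathbb Z}$ preserves this property. The marginal values lie in $[0,P]$, because $F_j$ is a minimum of affine functions with gradients in the box.

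(i) The inequality "$\le$" is immediate from (2). For the converse, let $\xi$ be the gradient of $\Psi_j$ on a simplex containing $p$. The vertices of that simplex form a path with one unit step in each coordinate. Hence $\xi$ is integral and $\|\xi\|_\infty\le\Lambda$. By convexity, $\xi$ is a subgradient at $p$. So $p$ attains the minimum in (2) for the bundle $x=\Lambda\mathbf 1-\xi\in[\mathbf 0,u]_{\mathbb Z}$, and equality follows.

(ii) If $p(i)>P$, neither bidder demands item $i$. If $p(i)<0$, both demand all of it. Thus all equilibrium price vectors lie in the box. On the box, $L$ and $\Psi_1+\Psi_2$ differ by a constant.

(iii) Let $\pi(p)$ be the point of the box nearest to $p$. It is optimal to buy none of item $i$ when $p(i)\ge P$, and all of it when $p(i)\le0$. Therefore

$$V_j(p)=V_j(\pi(p))+\sum_iu(i)\max\{0,-p(i)\}.$$

By (i), the directional derivatives of $\Psi_j$ at $\pi(p)$ determine those of $V_j$ at $p$. These determine $\partial V_j(p)=-\operatorname{conv}D_j(p)$. Since $F_j$ is concave on $\mathbb R^n$, the set $D_j(p)$ contains every integral point of its convex hull. □

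### A.2 Proof of Proposition 2.2

By fixing the randomness and adding empty rounds, we may assume that the protocol is deterministic and has $K-1$ rounds. Let $\Pi_t$ consist of the messages of the first $t$ rounds together with $s_1,\dots,s_t$. Fixing $\Pi_t$ imposes separate conditions on the two inputs, so they are independent given $\Pi_t$. Let $\eta_t$ be the expected total variation distance between the law of $s_{t+1}$ given $\Pi_t$ and the uniform law. Then $\eta_0=0$.

Let $1\le t\le K-1$. Call the holder of $G_{t+1}$ Bob and the other bidder Alice. Let $E$ consist of $\Pi_{t-1}$ and Bob's message in round $t$. Given $E$, the inputs are independent, and Alice's input has the same law as given $\Pi_{t-1}$. The remaining part of $\Pi_t$ is Alice's message and $s_t$, both of which are functions of her input and $\Pi_{t-1}$. It follows that

- $G_{t+1}$ has the same law given $\Pi_t$ as given $E$;
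- $s_t$ has the same law given $E$ as given $\Pi_{t-1}$.

Let $\nu(E,s)\in[0,1]$ be the total variation distance of the law of $G_{t+1}(s)$ given $E$ from the uniform law. The two facts give

$$\eta_t=\mathbb E\,\nu(E,s_t)\le\eta_{t-1}+\frac1M\sum_s\mathbb E\,\nu(E,s).$$

By the inequalities of Pinsker and Jensen, the last term is at most $\bigl(\frac1M\sum_sI(G_{t+1}(s);E)\bigr)^{1/2}$. The table entries are independent, so this sum of mutual informations is at most the entropy of $E$, which is at most $b+K\log M$. Hence $\eta_t\le\eta_{t-1}+1/(4K)$.

The output is a function of $\Pi_{K-1}$. It equals $s_K$ with probability at most $1/M+\eta_{K-1}\le1/16+1/4$. □

### A.3 Proof of Lemma 3.1

(i) The function $q-g$ is integer-valued and invariant under adding $\mathbf 1$. It therefore suffices to prove submodularity on $\mathbb Z^{2r}$. Equivalently, for any two distinct coordinates $\mu,\mu'$, we show that the mixed difference

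$$\Delta_{\mu\mu'}\psi(p)=\psi(p+\chi_\mu+\chi_{\mu'})-\psi(p+\chi_\mu)-\psi(p+\chi_{\mu'})+\psi(p)$$

is nonpositive for $\psi=q-g$.

*Claim.* For each $\theta$, at most one $s$ has $h(d_s(\theta))>0$ at any of these four points.

Indeed, $Y_{\theta+\delta}\subseteq Y_\theta$ gives $d_s(\theta)\ge|S(s)\triangle Y_\theta|$. So $h(d_s(\theta))>0$ implies $|S(s)\triangle Y_\theta|\le r/8-1$. The sets $Y_\theta$ at the four points differ in at most two elements. Two such pointers would contradict (4), which proves the claim.

Raising $y(i)$ by one changes $d_s(\theta)$ only for $\theta\in\{y(i)+1,\,y(i)+1-\delta\}$, and by at most one. Raising $z(v)$ by one changes $\sigma_s(\theta)$ only for $\theta=z(v)+1$, and by one. Changes caused by different coordinates add. Also $|\sigma_s(\theta)|\le r/2$, and the first and second differences of $h$ are at most $r/4$ and $2$ in absolute value. There are three cases.

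- For two output coordinates, $\Delta_{vv'}g=0$.
- For an input and an output coordinate, $\Delta_{iv}g=0$ unless $y(i)-z(v)\in\{0,\delta\}$. In that case one value of $\theta$ contributes, and $|\Delta_{iv}g|\le r/4$.
- For two input coordinates, $\Delta_{ii'}g=0$ unless $y(i)-y(i')\in\{0,\delta,-\delta\}$. In that case at most two values of $\theta$ contribute, and $|\Delta_{ii'}g|\le2\cdot2\cdot r/2=2r$.

The mixed difference of $|p(\mu)-p(\mu')-\lambda|$ in its two coordinates is $-2$ if $p(\mu)-p(\mu')=\lambda$, and is $0$ otherwise. So all mixed differences of $q$ are nonpositive, and they are at most $-2r$ in the exceptional cases above. This proves submodularity.

A unit step in $y(i)$ changes $q$ by at most $6r^2$ and $g$ by at most $2\cdot\frac r4\cdot\frac r2$. A unit step in $z(v)$ changes $q$ by at most $2r^2$ and $g$ by at most $r^2/64$. This gives the bound on the slope.

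(ii) Let $y=y^*$. If $\theta\le0$ then $Y_\theta=[r]$, and if $\theta>A-\delta$ then $Y_{\theta+\delta}=\emptyset$. In both cases all distances $d_{s'}(\theta)$ are at least $r/2$. For $1\le\theta\le A-\delta$ we have $d_s(\theta)=0$, and by (4) no other pointer contributes.

Up to a constant, $\psi_G(y^*,z)$ is therefore the sum over $v$ of

$$\tfrac{r^2}2\bigl(|\zeta|+|\zeta+\delta|+|A-\zeta|+|A-\delta-\zeta|\bigr)\ \mp\ \tfrac{r^2}{64}\min\{\max\{\zeta,0\},A-\delta\},$$

where $\zeta=z(v)$ and the minus sign applies when $v\in S(G(s))$. The first term is constant on $[0,A-\delta]$ and grows at rate at least $r^2$ away from this interval. The inequality follows.

(iii) Near $(y,z)$, the function $\psi_G$ is determined by its values at the vertices of the simplices containing $(y,z)$. Let $(\tilde y,\tilde z)$ be such a vertex, with level sets $\tilde Y_\theta$. The numbers $\tilde y(i)-\tilde y(i')$ and $y(i)-y(i')$ differ by at most one. Thus $\tilde y(i)-\tilde y(i')\ge2$ implies $y(i)>y(i')$.

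The entry $G(s)$ affects the value at this vertex only if $d_s(\theta)<r/8$ there for some $\theta$. In that case $\tilde Y_{\theta+1}$ is nonempty, and $y$ is larger at each of its elements than at each element outside $\tilde Y_\theta$. So some upper level set $T$ of $y$ satisfies $\tilde Y_{\theta+1}\subseteq T\subseteq\tilde Y_\theta$. It follows that $|S(s)\triangle T|\le d_s(\theta)<r/8$. The vector $y$ has at most $r$ nonempty upper level sets, and by (4) each accounts for at most one $s$. □

### A.4 Proof of Proposition 3.2

*Prices.* Let $p$ be integral and $m_t=\|p_t-p_t^*\|_1$. Put $m_0=m_{k+1}=0$. For $1\le t\le k+1$,

$$\psi_t(p)-\psi_t(p^*)\ge\tfrac{r^2}{64}\,m_t-7r^2m_{t-1}.$$

For $2\le t\le k$, this follows by first replacing $p_{t-1}$ with $p^*_{t-1}$, using the slope bound, and then applying Lemma 3.1 (ii). For $t=1$ and $t=k+1$ it follows from the definitions.

Sum these inequalities with weights $2^{10(k+1-t)}$. Each of $m_1,\dots,m_k$ receives a positive coefficient, since $1/64>7/2^{10}$. Hence $p^*$ is the unique integral minimizer of $\Psi_1+\Psi_2$. This function is affine on simplices, so $p^*$ is also its unique real minimizer. As $p^*$ lies in the box, it is the unique equilibrium price vector. Its last block is $\chi_{S(s_k)}$.

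*Reports.* Let $\delta=1$ and fix a price vector. By Proposition 2.1 (iii) and Lemma 3.1 (iii), the demand sets are determined by $s_1$ and at most $r$ specified entries of each table. These take at most $kr\log M\le n^2$ bits.

*Allocations.* Let $j$ be the bidder who holds $\psi_{k+1}$. Then $\Psi_j$ depends on block $k$ only through this function, whose value at $\chi_X$ is $r|X|(r-|X|)$. Given an allocation, let $T$ be the set of items $i$ in block $k$ with $x_j(i)<\Lambda$. Write $S=S(s_k)$. By (1), (2), and Proposition 2.1 (i), the welfare loss is at least

$$\Psi_j(p^*)-\Psi_j(p)+(x_j-\Lambda\mathbf 1)^\top(p^*-p)$$

for every $p$ in the box.

Obtain $p$ from $p^*$ by replacing its last block with $\chi_{S\cap T}$ or with $\chi_{S\cup T}$. In both cases the inner product is nonnegative, by the definition of $T$. The difference $\Psi_j(p^*)-\Psi_j(p)$ equals $r|S\setminus T|^2$ or $r|T\setminus S|^2$, respectively. So the loss is at least $r|S\triangle T|^2/4$. If the loss is less than $r^3/256$, then $|S\triangle T|<r/8$, and $T$ determines $s_k$ by (4). □

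### A.5 Proof of Lemma 4.1

For each step $t$ of block $b$, each $(t-1)$-word $w$, and each $v\in[r]$, define

$$H_{w,v}(y,z)=\max\Bigl\{c(w^+)(v)+e_t-z(v),\ \max_{i\in[r]}\bigl(c(w)(i)-y(i)\bigr)\Bigr\}.$$

This represents a unit-demand bid that chooses between output item $v$ and the input items. Give it multiplicity $W_t\,\rho(w_t^+)(v)\le2MW_t$, and let $H$ be the sum of all bids with their multiplicities. We shall set

$$\psi_b(y,z)=H(y,z)+\sum_{i\in[r]}\varphi_i(y(i))$$

for suitable convex functions $\varphi_i$.

Fix a complete word $\omega$ of block $b-1$, and consider the point $(y,z)=(c(\omega),c(\omega^+))$.

*Claim 1.* If $w$ is a prefix of $\omega$, the maximum in $H_{w,v}$ is attained only by the output term. Otherwise it is attained only by one input term. Its index depends only on the letters of $w$ and $\omega$ at the first step where they differ.

*Proof.* If $w$ is a prefix of $\omega$, the input terms are nonpositive. Also $w^+$ is a prefix of $\omega^+$, so by (5) the output term is at least $3e_t/4$.

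Otherwise let $\tau\le t-1$ be the first step where the words differ, and put $s=w_\tau$ and $s'=\omega_\tau$. By (5), the $i$th input term is within $e_\tau/4$ of

$$A_\tau\bigl(\chi_{S(s)}(i)-\chi_{S(s')}(i)\bigr)+(s-s')\,i\,e_\tau.$$

The set $S(s)\setminus S(s')$ is nonempty, $|(s-s')i|\le R$, and $A_\tau\ge4Re_\tau$. Hence the largest input term is unique, and its index maximizes $(s-s')i$ over $S(s)\setminus S(s')$. Its value is at least $A_\tau-(R+\frac14)e_\tau$.

The words $w^+$ and $\omega^+$ agree before step $\tau+1$, and $e_t\le e_{\tau+1}\le e_\tau$. So the output term is at most $A_{\tau+1}+(R+\frac54)e_\tau$. By (6), this is smaller than the largest input term. □

By Claim 1, $H$ is differentiable at this point. For each step $t$ of block $b$, exactly one $(t-1)$-word is a prefix of $\omega$. Therefore

$$\nabla H=\Bigl(-\sum_\tau\gamma_\tau(\omega),\ -\beta(\omega^+)\Bigr).\tag{7}$$

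Here $\tau$ ranges over the steps of block $b-1$, and the nonnegative integral vector $\gamma_\tau(\omega)$ collects the bids whose words first differ from $\omega$ at step $\tau$. By Claim 1, it depends only on the letters of $\omega$ up to step $\tau$. At most $M^{l+1}$ of the $(\tau+lk)$-words first differ from $\omega$ at $\tau$. Hence

$$\|\gamma_\tau(\omega)\|_1\le\sum_{l\ge0}M^{l+1}\cdot r\cdot2M\,W_\tau\,\Gamma^{-1-lk}\le\frac{4rM^2}{\Gamma}W_\tau=\frac{W_\tau}4.\tag{8}$$

Put $\alpha(\omega)=\beta(\omega)+\sum_\tau\gamma_\tau(\omega)$.

*Claim 2.* Fix $i$. The numbers $c(\omega)(i)$ are distinct for distinct complete words $\omega$. If $c(\omega)(i)<c(\omega')(i)$, then $\alpha(\omega')(i)\ge\alpha(\omega)(i)+2$ and $\beta(\omega')(i)>\beta(\omega)(i)$.

*Proof.* Let $\tau$ be the first step where $\omega$ and $\omega'$ differ. Both $c_\tau(s)(i)$ and $\rho(s)(i)$ order the pointers first by $\chi_{S(s)}(i)$ and then by $s$, with gaps at least $e_\tau$ and $1$, respectively. By (5), the letters at step $\tau$ decide the order of $c(\omega)(i)$ and $c(\omega')(i)$, strictly.

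The steps before $\tau$ contribute equally to $\alpha(\omega)$ and $\alpha(\omega')$. If $c(\omega)(i)<c(\omega')(i)$, then (8) gives

$$\alpha(\omega')(i)-\alpha(\omega)(i)\ge W_\tau-\frac{W_\tau}4-(2M+1)\sum_{\tau'>\tau}W_{\tau'}\ge\frac{W_\tau}2\ge2.$$

The same estimate without the vectors $\gamma$ applies to $\beta$. □

In particular, $\beta$ is injective on complete words. Let $\varphi_i$ be the piecewise-linear function with $\varphi_i(0)=0$ whose breakpoints are the numbers $c(\omega)(i)$. Its derivative just to the right of $c(\omega)(i)$ is $\alpha(\omega)(i)+1$, and its derivative to the left of all breakpoints is $\min_\omega\alpha(\omega)(i)-1$. By Claim 2, $\varphi_i$ is convex, and its subdifferential at $c(\omega)(i)$ contains $\alpha(\omega)(i)+[-1,1]$. Together with (7), this proves (i).

The function $\psi_b$ is a sum of admissible functions. Summing as in (8), the total multiplicity of all bids is at most $4rM^2W_1$. The derivatives of $\varphi_i$ are at most $(4M+3)W_1$ in absolute value. So $\psi_b$ has slope at most $\Gamma W_1=\Gamma^{K+1}$.

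It remains to prove (ii).

*Claim 3.* For $i\ne i'$, the number $c(w)(i)-c(w)(i')$ determines the word $w$ among all words of block $b-1$, complete or not.

*Proof.* Complete each word with a letter $0$, where $S(0)=\emptyset$ and so $c_\tau(0)=\mathbf 0$. Suppose two words first differ at step $\tau$, with letters $s\ne s'$. By (5), the difference of their numbers is within $e_\tau/2$ of

$$\lambda A_\tau+(s-s')(i-i')e_\tau$$

for some integer $\lambda$. The second term has absolute value between $e_\tau$ and $Re_\tau$, and $A_\tau\ge4Re_\tau$. So the difference is not zero. □

Now fix any point $(y,z)$. The directional derivatives of a bid are determined by its *active set*, the set of coordinates that attain its maximum. An active set contains at most one output coordinate. So at most $(r+1)^2$ active sets contain at most one input coordinate.

If an active set contains two input coordinates $i,i'$, then $c(w)(i)-c(w)(i')=y(i)-y(i')$. By Claim 3, this happens for at most $r^2$ words in all, and hence for at most $r^3$ bids.

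Thus $O(r^3)$ different active sets occur. We list each of them with the total multiplicity of its bids, and we list the two one-sided derivatives of each $\varphi_i$. This determines all directional derivatives of $\psi_b$ at the point, and takes $O(r^3(r+K\log\Gamma))=O(r^3K\log\Gamma)$ bits. □
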